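# Polynomial or exponential: worst-case synchronization times in reciprocal networks of inhibitory pulse-coupled oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delayed inhibition makes synchrony of pulse-coupled oscillators stable for every connectivity and every concave potential function. We determine when this guarantee can be made quantitative on connected undirected networks in which each oscillator's input is divided equally among its neighbors. For degrees in a given finite set, the worst-case time needed to halve an infinitesimal perturbation is either polynomially bounded or exponential in the number $N$ of oscillators. It is polynomial exactly if the rank-dependent average formed by an oscillator lies on one side of some $\ell^p$ mean. Otherwise there are networks in which a small perturbation of a bounded number of oscillators survives for exponentially many periods of the exact dynamics. The time is polynomial for all finite degree sets if and only if the rate of rise, as a function of the potential, does not cross its chord over the range swept by the inhibition. If it stays strictly on one side, the worst-case time is of order $N$, rather than $N^2$ as for leaky integrate-and-fire oscillators.

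---

Neurons, heart cells and distributed clocks maintain a common rhythm by exchanging signals over a network. Such a rhythm is useful only if it is stable and if disturbances fade in a reasonable time. In large networks these are very different requirements, because a stable state may need a time exponential in the system size to recover.

For oscillators of Mirollo–Strogatz type [1] with delayed inhibition, Timme, Wolf and Geisel [2] showed that perturbations of synchrony are propagated by many linear operators, selected by the order in which pulses arrive. They proved stability for all networks and parameters, and asymptotic stability on strongly connected networks followed [3]. The analyses of speed known to us for this model treat the leaky integrate-and-fire potential, for which all operators coincide [4]. Among related consensus processes, linear averaging can be exponentially slow on undirected graphs that change in time [5]. On fixed undirected graphs, sharp polynomial bounds were recently proved for averaging by $\ell^p$ means [6]. They rest on a decreasing energy, which the rank-dependent dynamics does not come with.

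In this Letter, we classify all potential functions by their worst-case synchronization time on fixed *reciprocal* networks with degrees in a prescribed finite set. There are only two possibilities. Either the oscillators can be compared with an $\ell^p$ mean, and the time is polynomial, or they can be wired into ratchets that make the time exponential. The $\ell^p$ means play no part in the definition of the model. They emerge as the only obstructions to building a ratchet.

From this classification we derive a criterion for all degree sets at once, which can be read off the graph of a single function. It places the integrate-and-fire oscillator on the border between linear and exponential synchronization times. In particular, the stability theorem of [2] admits no general subexponential time bound, even for symmetric coupling with three neighbors per oscillator.

By a *network* we mean a connected simple undirected graph on $N\ge2$ oscillators. Oscillator $i$ has $k_i$ neighbors, written $j\sim i$. Its phase $\phi_i\in(-\infty,1]$ grows at unit speed. On reaching $1$ it is reset to $0$, and a pulse is sent that reaches the neighbors after a delay $\tau\in(0,1)$. Each pulse received by $i$ causes the jump
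$$\phi_i\mapsto U^{-1}\big(U(\phi_i)+\varepsilon/k_i\big),\qquad \varepsilon<0 .$$
As in [2], $U$ is $C^2$ with $U'>0$, $U''<0$, $U(0)=0$ and $U(1)=1$. Between pulses the potential $V=U(\phi)$ obeys $\dot V=f(V)$, where $f=U'\circ U^{-1}$ is the rate of rise.

In the synchronous state, the pulses of one cycle sweep the potential across the interval $J=[U(\tau)+\varepsilon,\,U(\tau)]$. Define
$$a=\frac{f(U(\tau))}{f(U(\tau)+\varepsilon)},\qquad g(s)=\frac{f(U(\tau)+s\varepsilon)-f(U(\tau))}{f(U(\tau)+\varepsilon)-f(U(\tau))}.\tag{1}$$
Then $0<a<1$, and $g$ is $C^1$ on $[0,1]$ with $g'>0$, $g(0)=0$ and $g(1)=1$. The sign of $g(s)-s$ tells whether $f$ lies above or below its chord over $J$. For leaky integrate-and-fire oscillators, $g(s)=s$.

For $u\in\mathbb R^k$ with ordered entries $u_{(1)}\ge\dots\ge u_{(k)}$, put
$$M(u)=\sum_{j=1}^k w_{k,j}\,u_{(j)},\qquad w_{k,j}=g\Big(\frac jk\Big)-g\Big(\frac{j-1}k\Big)>0 .\tag{2}$$
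This ordered weighted average [7] is continuous and increasing. It commutes with the addition of constants and with multiplication by positive numbers.

Let $\delta_i$ be the time by which oscillator $i$ fires ahead of the synchronous state, and let $\nabla_i\delta=(\delta_j-\delta_i)_{j\sim i}$. The operators derived in [2] combine into the single first order map
$$F_i(\delta)=\delta_i+(1-a)\,M(\nabla_i\delta).\tag{3}$$
We measure a perturbation by its spread $\|\delta\|=\max_i\delta_i-\min_i\delta_i$, which $F$ never increases. The *synchronization time* $T(G)$ of a network $G$ is the least number $n$ of periods such that $\|F^n(\delta)\|\le\|\delta\|/2$ for all $\delta$.

Throughout, a *degree set* $\mathcal K$ is a finite set of positive integers with $\max\mathcal K\ge3$. We write $T_{\mathcal K}(N)$ for the largest $T(G)$ among networks with at most $N$ oscillators and all degrees in $\mathcal K$. Positive constants $c,C,\dots$ may depend on $U,\varepsilon,\tau,\mathcal K$, but never on the network.

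We also need the exact period map $\Phi$. It fixes $0$ and commutes with uniform shifts. There are $\sigma_0,C_0>0$ such that, on the convex set $|\nabla_i\delta|_\infty\le\sigma_0$, the function $\Phi_i$ is increasing in $\delta_i$ and in the neighboring $\delta_j$, and
$$|\Phi_i(\delta)-F_i(\delta)|\le C_0|\nabla_i\delta|_\infty^2 .\tag{4}$$
Indeed, for each arrival order, $\Phi_i-\delta_i$ is a $C^2$ function of $\nabla_i\delta$, obtained by composing phase jumps [2]. At zero, the partial derivatives of $\Phi_i$ are the positive numbers $a$ and $(1-a)w_{k,j}$. Only finitely many such functions occur for degrees in $\mathcal K$. They agree at ties, because simultaneous pulses add in the potential.

Since $F$ is nonexpansive in the maximum norm, the errors (4) at most add up under iteration. Hence the exact dynamics halves every perturbation of spread at most $\min\{\sigma_0,1/(16C_0T(G))\}$ within $2T(G)$ periods.

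The mirror images $M^*(u)=-M(-u)$, $F^*(\delta)=-F(-\delta)$ and $\Phi^*(\delta)=-\Phi(-\delta)$ have all of the above properties, with $1-g(1-s)$ in place of $g(s)$. We use this symmetry repeatedly.

For $1<p<\infty$, the $\ell^p$ mean $m_p(u)$ is the number $m$ that minimizes $\sum_j|u_j-m|^p$. Call $M$ *one-sided on* $\mathcal K$ if, for some such $p$,
$$M\le m_p\ \text{ on }\bigcup_{k\in\mathcal K}\mathbb R^k\qquad\text{or}\qquad M\ge m_p\ \text{ on }\bigcup_{k\in\mathcal K}\mathbb R^k.\tag{5}$$

**Result 1.** *If $M$ is one-sided on $\mathcal K$ with exponent $p$, then*
$$T_{\mathcal K}(N)\le CN^{2p/\min\{1,\,p-1\}}.$$
*If $M$ is not one-sided on $\mathcal K$, then $e^{cN}\le T_{\mathcal K}(N)\le e^{CN}$ for all large $N$.*

We begin with the upper bounds. Put $q=p-1$ and $\psi_q(t)=\operatorname{sgn}(t)|t|^q$. The mean $m_p(u)$ has the sign of $\sum_j\psi_q(u_j)$, and it commutes with shifts. The first alternative in (5) is therefore equivalent to
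$$M(u)\ge0\ \Longrightarrow\ \sum_j\psi_q(u_j)\ge0\qquad(u\in\mathbb R^k,\ k\in\mathcal K).\tag{6}$$
The second alternative is the same statement for $M^*$. For the polynomial bound we may thus assume (6).

We use the theorem of Baillon and Bruck [8]. It says that if $\Gamma$ is a nonexpansive self-map of a convex set of diameter $1$ in a normed space, then the iterates $x^{n+1}=ax^n+(1-a)\Gamma(x^n)$ satisfy
$$|\Gamma(x^n)-x^n|\le\eta:=[\pi a(1-a)n]^{-1/2}.$$
Apply it to $\Gamma_i(x)=M((x_j)_{j\sim i})$ on $[0,1]^N$ with the maximum norm. For $\delta\in[0,1]^N$ and $x=F^n(\delta)$ we obtain $M(\nabla_ix)\ge-\eta$. By (6),
$$\sum_{j\sim i}\psi_q(x_j-x_i+\eta)\ge0\quad\text{for every }i.\tag{7}$$

Suppose that $\|x\|>1/2$ and $\eta\le1/(4N)$. The sorted values of $x$ contain a gap wider than $1/(2N)$. Sum (7) over the set $S$ of oscillators above this gap. An edge inside $S$, with difference $t$, contributes
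$$\psi_q(t+\eta)-\psi_q(t-\eta)\le C\eta^{\min\{1,q\}}.$$
An edge leaving $S$ contributes at most $-(4N)^{-q}$, and there is at least one such edge. Thus $(4N)^{-q}\le CN\eta^{\min\{1,q\}}$. Whether or not $\eta\le1/(4N)$, a spread above $1/2$ therefore requires $\eta\ge cN^{-p/\min\{1,q\}}$. This is the polynomial bound.

The exponential upper bound holds for every $M$. Each period applies a stochastic matrix whose entries on the diagonal and on the edges are at least some $c>0$. A product of $N$ such matrices has all entries at least $c^N$, so it multiplies the spread by at most $1-c^N$.

For the lower bound we look for a profile of firing times under which every oscillator is advanced by its neighbors. Reciprocity constrains such a profile, since a difference $t$ seen from one end of an edge is seen as $-t$ from the other. Call $u\in\mathbb Q^k$, with $k\in\mathcal K$, an *advancing pattern* if $M(u)>0$. Call a nonempty finite list of patterns, with repetitions allowed, *matched* if every $t>0$ occurs among its entries exactly as often as $-t$. The central step is the following alternative:

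$(\ast)$ *If there is no matched list of advancing patterns, then (6) holds for some $q>0$.*

Suppose first that $w_{k,k}\ge1/2$ for all $k\in\mathcal K$. Then (6) holds for all large $q$. To see this, let $M(u)\ge0$. We may assume that $u$ has a negative entry, and we scale so that $u_{(k)}=-1$. Then $u_{(1)}\ge1$, which proves (6) if no other entry is negative. Otherwise $u_{(k-1)}<0$, so
$$u_{(1)}\ge\frac{w_{k,k}}{1-w_{k,k}-w_{k,k-1}}>1 .$$
Hence $\sum_j\psi_q(u_j)\ge u_{(1)}^q-k\ge0$ for large $q$, uniformly in $u$.

Now fix $k\in\mathcal K$ with $w_{k,k}<1/2$, and put $r_0=(1-w_{k,k})/w_{k,k}>1$. Let $\mathcal C$ be the set of odd functions $\psi:\mathbb Q\to\mathbb R$ with $\psi(1)=1$ and
$$\sum_j\psi(u_j)\ge0\quad\text{for every advancing pattern }u.\tag{8}$$
We will show that $\mathcal C$ contains a power.

For rational $t>0$ and $r\in(0,r_0)$, the patterns $(t,\dots,t)$ and $(t,\dots,t,-rt)$ of length $k$ are advancing. For these special patterns, (8) reads
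$$\psi(t)\ge0,\qquad \psi(rt)\le(k-1)\psi(t).\tag{9}$$
Every positive rational $t$ is a product of some number $\nu(t)$ of rationals in $(0,r_0)$. Finitely many of the constraints (9) therefore force
$$0\le\psi(t)\le(k-1)^{\nu(t)}\psi(1).\tag{10}$$
Thus $\mathcal C$ is a closed convex subset of the compact product $\prod_{t>0}[0,(k-1)^{\nu(t)}]$. In the same way $\psi(1)\le(k-1)^{\nu(1/t)}\psi(t)$, so members of $\mathcal C$ are positive at positive arguments.

To see that $\mathcal C$ is nonempty, take any finite set of advancing patterns. Enlarge it by $(1,\dots,1)$ and by the special patterns that force (10) at the nonzero absolute values of its entries. Assign to each pattern $u$ the integer vector
$$\big(\#\{j:u_j=t\}-\#\{j:u_j=-t\}\big)_{t>0}.$$
If zero were a convex combination of these finitely many vectors, it would be one with rational coefficients. Clearing denominators would then give a matched list. So some linear functional is positive on all of them. In other words, some odd $\psi$ satisfies (8) strictly on the enlarged set.

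In particular $\psi(1)>0$. Normalize $\psi(1)=1$, and set $\psi$ to zero at all positive arguments other than $1$ and the absolute values of the original entries. The result lies in the compact product and obeys the original constraints. By compactness, $\mathcal C\neq\emptyset$.

Advancing patterns remain advancing under positive rational scaling. Hence, for rational $r>0$, the formula $(R_r\psi)(t)=\psi(rt)/\psi(r)$ defines a continuous self-map of $\mathcal C$. We extract a common fixed point by a device familiar from the theory of positive harmonic functions on groups [9]. It uses the Schauder–Tychonoff theorem, by which a continuous self-map of a nonempty compact convex set in a Hausdorff locally convex space has a fixed point.

Enumerate the positive rationals as $r_1,r_2,\dots$, and put $\mathcal C_0=\mathcal C$. Suppose that $\mathcal C_{l-1}$ is nonempty, compact, convex and invariant under all $R_r$. Choose a fixed point of $R_{r_l}$ in it, and let $z_l$ be the value of this function at $r_l$. Then
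$$\mathcal C_l=\{\psi\in\mathcal C_{l-1}:\ \psi(r_lt)=z_l\psi(t)\text{ for all }t\}$$
has the same four properties. Any $\psi$ in the nonempty intersection of the $\mathcal C_l$ satisfies $\psi(rt)=\psi(r)\psi(t)$.

For $0<r<1$, (9) gives $\psi(r)^n=\psi(r^n)\le k-1$ for all $n$, and so $\psi(r)\le1$. Thus $\psi$ is multiplicative and nondecreasing on the positive rationals, which forces $\psi(t)=t^q$ there for some $q\ge0$. Since $\mathcal K$ contains a degree of at least three, there is an advancing pattern $(t,-1,\dots,-1)$ with at least two negative entries. Then (8) gives $t^q\ge2$, so $q>0$. Finally, advancing patterns are dense in $\{M\ge0\}$, and (8) extends to (6). This proves $(\ast)$.

If $M$ is not one-sided, $(\ast)$ supplies a matched list of advancing patterns for $M$ and another for $M^*$. From these we build a trap for the exact dynamics.

**Result 2.** *Suppose that $M$ is not one-sided on $\mathcal K$. There are constants $\sigma_1,b,c>0$ such that, for every large $N$, some network with at most $N$ oscillators and degrees in $\mathcal K$ contains disjoint sets $B^+$ and $B^-$, of at most $b$ oscillators each, with the following property. If $0<\sigma\le\sigma_1$ and*
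$$0\le\delta_i\le\sigma\ \text{ for all }i,\qquad \delta_i\ge0.9\,\sigma\ \text{ on }B^+,\qquad \delta_i\le0.1\,\sigma\ \text{ on }B^-,$$
*then $\|\Phi^n(\delta)\|\ge0.6\,\sigma$ for all $n\le e^{cN}$. The same holds for $F$.*

The statement for $F$ is the missing lower bound of Result 1. Taking $\delta_i=\sigma/2$ outside $B^\pm$ shows that only a bounded number of oscillators need be disturbed. Independent perturbations, uniform on $[0,\sigma]$, are trapped with probability at least $10^{-2b}$, however large $N$ is.

To construct the network, scale both lists to integer entries, bounded in modulus by an integer $R$. Take the list for $M$. At every integer *height* $h$, place one vertex for each pattern, with one half-edge for each entry. For $t>0$, join the half-edges labeled $t$ at height $h$ bijectively to those labeled $-t$ at height $h+t$. This is possible because the list is matched. Half-edges labeled $0$ remain free.

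Every vertex has a higher neighbor, since an advancing pattern has a positive entry. Follow an ascending path from height $-R$, and call its second vertex $v^+$. For a large integer $L$, keep only the heights in $(-R,L+R]$, and let $H^+$ be the component of $v^+$. Half-edges whose partners were deleted become free. Then $H^+$ has $O(L)$ vertices and reaches a height above $L$. Its vertices with $0<h\le L$ have lost no edges. The vertex $v^+$ has height at most $0$ and has a free half-edge.

Build $H^-$ and $v^-$ in the same way from the list for $M^*$. Join $v^+$ to $v^-$, using one free half-edge of each.

It remains to remove multiple edges and free half-edges. Replace every vertex by $2\max\mathcal K$ copies. Replace $\mu$ parallel edges between two vertices by a simple $\mu$-regular bipartite graph between their copies. Replace $\mu$ free half-edges at a vertex by a simple $\mu$-regular graph on its own copies. These graphs exist because the number of copies is even and exceeds $\mu$.

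Let $G$ be any component of the result. It is a network with $O(L)$ oscillators and degrees in $\mathcal K$, and it contains a copy of every original vertex. Copies inherit their heights, and we keep the names $H^\pm$ for the two halves. At every oscillator of $H^+$ with $0<h_i\le L$, the vector $\nabla_ih$ is a pattern of the list.

We now show that an advanced region at the far end of $H^+$ first spreads and then persists. Since $(1-e^{-\theta u})/\theta\to u$ componentwise as $\theta\to0$, we can fix $\theta>0$ and $\gamma\in(0,1/2)$ such that
$$(1-a)\,M(1-e^{-\theta u})\ge2\gamma\tag{11}$$
for every pattern $u$ of the first list, and likewise for $M^*$ and the second list. For a small amplitude $\alpha>0$ and for $\lambda\ge1$, define
$$y_i^\lambda=\alpha\max\{0,\,1-\lambda e^{-\theta h_i}\}\ \text{ on }H^+,\qquad y_i^\lambda=0\ \text{ on }H^-.$$
With $\lambda'=\max\{1,(1-\gamma)\lambda\}$, we claim that
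$$\Phi_i(y^\lambda)\ge y_i^{\lambda'}-\alpha\lambda e^{-\theta(L-R)}\quad\text{for all }i.\tag{12}$$

If $y_i^{\lambda'}=0$, this follows from $y^\lambda\ge0$. If $i\in H^+$ and $h_i>L$, then $y^\lambda\ge\alpha-\alpha\lambda e^{-\theta(L-R)}$ at $i$ and at its neighbors, and (12) again follows from monotonicity.

In the remaining case $i\in H^+$, $0<h_i\le L$, and $\rho:=\lambda e^{-\theta h_i}<1/(1-\gamma)<2$. At $i$ and its neighbors, $y^\lambda$ is at least $\tilde y=\alpha(1-\lambda e^{-\theta h})$. Moreover $\nabla_i\tilde y=\alpha\rho(1-e^{-\theta u})$ for a pattern $u$ of the list. Monotonicity, (4) and (11) give
$$\Phi_i(y^\lambda)\ge\alpha(1-\rho)+2\gamma\alpha\rho-C_0(\alpha\rho e^{\theta R})^2\ge\alpha\big(1-(1-\gamma)\rho\big)\ge y_i^{\lambda'},$$
provided that $2\alpha e^{\theta R}\le\sigma_0$ and $2C_0\alpha e^{2\theta R}\le\gamma$. These conditions hold for all $\alpha$ up to some $\sigma_1$ that does not depend on $L$. This proves (12).

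Let $B^\pm$ consist of the oscillators of $H^\pm$ with height above $L-L_0$, where the constant $L_0$ is chosen below. Their sizes are bounded independently of $L$. Take $\alpha=0.9\,\sigma$ and
$$\lambda_n=\max\{1,\,(1-\gamma)^ne^{\theta(L-L_0)}\}.$$
The hypothesis on $\delta$ gives $\delta\ge y^{\lambda_0}$. Iterating (12), we get
$$\Phi^n(\delta)\ge y^{\lambda_n}-\alpha e^{-\theta(L-R)}\sum_{m<n}\lambda_m.$$
At an oscillator of $H^+$ above height $L$, this yields
$$\Phi^n_i(\delta)\ge0.9\,\sigma\Big[1-e^{-\theta L_0}-e^{\theta R}\big(\gamma^{-1}e^{-\theta L_0}+ne^{-\theta L}\big)\Big].\tag{13}$$
For a sufficiently large constant $L_0$, all large $L$ and all $n\le e^{\theta L/2}$, the right side is at least $0.8\,\sigma$.

The vector $\sigma-\delta$ evolves under $\Phi^*$. The same argument on $H^-$ therefore gives $\Phi^n_i(\delta)\le0.2\,\sigma$ at the far end of that half. Choosing $L$ proportional to $N$ proves the assertion for $\Phi$. The proof for $F$ is identical, without the quadratic error. Results 1 and 2 are established.

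Networks of degree three, whose coupling matrix is symmetric, illustrate both outcomes. Any three positive weights with sum one are realized by some admissible $U$, $\varepsilon$ and $\tau$. For the weights $(\tfrac14,\tfrac12,\tfrac14)$, the list
$$(8,8,-22),\quad(3,3,-8),\quad(15,-3,-8),\quad(22,-3,-15)$$
is matched, and $4M$ takes the values $2,1,1,1$ on it. The same list serves for both $M$ and $M^*$ at all sufficiently close weights, so an open set of weights is exponentially slow.

For the weights $(0.55,0.05,0.40)$, by contrast, the time is polynomial, because the first case in the proof of $(\ast)$ applies to $M^*$. Here $M$ exceeds the arithmetic mean at $(1,0,0)$ and falls below it at $(1,1,0)$. Exponents $p\ne2$ are thus indispensable in (5).

When all degree sets are considered together, only $p=2$ remains relevant, and the criterion becomes geometric.

**Result 3.** *(i) If $f$ does not cross its chord over $J$, that is, if $g(s)-s$ does not change sign, then every network with $E$ edges and diameter $D$ has*
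$$T(G)\le\Big\lceil\frac{4ED}{a(1-a)}\Big\rceil .$$

*(ii) If $g(s)\ne s$ for all $0<s<1$, then $cN\le T_{\mathcal K}(N)\le CN$ for every degree set $\mathcal K$ and all large $N$. On networks with degrees in $\mathcal K$, the exact dynamics halves within $CN$ periods every perturbation whose spread is below a constant independent of $N$.*

*(iii) If $f$ crosses its chord, then $T_{\mathcal K}(N)$ is exponential whenever $\max\mathcal K$ is sufficiently large.*

For (i) and (ii) we use the identity
$$M(u)-\frac1k\sum_ju_j=\sum_{j<k}\Big[g\Big(\frac jk\Big)-\frac jk\Big]\big(u_{(j)}-u_{(j+1)}\big).\tag{14}$$
In (i) we may assume $g(s)\le s$. Then $F(x)\le Px$, where $P_{ii}=a$ and $P_{ij}=(1-a)/k_i$ for $j\sim i$.

Fix $\delta\in[0,1]^N$ and $n$. For $t\le n$, let $y^t$ be the positive part of $F^t(\delta)-\min_iF_i^n(\delta)$. Then $0\le y^{t+1}\le Py^t$. Minima never decrease under $F$ and maxima never increase. So each $y^t$ has a zero entry and an entry of at least $\|F^n(\delta)\|$. The Cauchy–Schwarz inequality along a shortest path between these entries gives
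$$\sum_{\rm edges}(y^t_i-y^t_j)^2\ge\|F^n(\delta)\|^2/D .$$
Because $\sum_ik_iP_{ij}=k_j$, every vector $y$ satisfies
$$\sum_ik_i\big[y_i^2-(Py)_i^2\big]=\sum_ik_i\sum_{j<l}P_{ij}P_{il}(y_j-y_l)^2\ge2a(1-a)\sum_{\rm edges}(y_i-y_j)^2 .$$
Summing over $t<n$, we find
$$2a(1-a)\,n\,\|F^n(\delta)\|^2/D\le\sum_ik_i(y_i^0)^2\le2E,$$
which proves (i).

In (ii) we may assume $g(s)>s$ on $(0,1)$. Let $\kappa\in(0,1)$ be the least value of $g(j/k)-j/k$ for $k\in\mathcal K$ and $0<j<k$. Let $\omega_i$ be the spread of $x$ over the neighbors of $i$, and put $Y(x)=\sum_{\rm edges}|x_i-x_j|$. By (14) and reciprocity,
$$\sum_ik_i\big(F_i(x)-x_i\big)\ge\kappa(1-a)\sum_ik_i\omega_i .$$
For $j\sim i$, the value $F_i(x)$ differs from $ax_i+(1-a)x_j$ by at most $(1-a)\omega_i$. Hence
$$Y(F(x))\le|2a-1|\,Y(x)+(1-a)\sum_ik_i\omega_i .$$
The function $\Lambda(x)=\sum_ik_ix_i-\kappa Y(x)$ therefore obeys
$$\Lambda(F(x))-\Lambda(x)\ge\kappa\big(1-|2a-1|\big)\,Y(x).\tag{15}$$

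By (4), replacing $F$ with $\Phi$ changes the left side by at most $C\|x\|Y(x)$. At least half of the gain thus survives when $\|x\|$ is below a constant. On the invariant cube $[0,\sigma]^N$, the function $\Lambda$ varies by at most $3E\sigma$, while $Y(x)\ge\|x\|$. Under either map, the spread can therefore exceed $\sigma/2$ for only $O(E)=O(N)$ periods.

For the lower bound in (ii), give each vertex of a path enough free half-edges to reach degree $\max\mathcal K$, and apply the copying step used above. Start with $\delta=1$ on one half of the resulting chain and $\delta=0$ on the other. Influence travels one edge per period, so the two ends keep their values for at least $cN$ periods.

For (iii), write $\operatorname{logit}s=\ln[s/(1-s)]$ and
$$d(s)=\operatorname{logit}g(s)-\operatorname{logit}s .$$
This continuous function takes both signs. It is bounded, say $|d|\le d_0$, because $g'$ lies between positive constants. On a vector with $j$ ones and $k-j$ zeros, $M=g(j/k)$ and $\operatorname{logit}m_p=q^{-1}\operatorname{logit}(j/k)$. So $M\ge m_p$ on $\mathbb R^k$ implies
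$$d(j/k)\ge(q^{-1}-1)\operatorname{logit}(j/k)\qquad(0<j<k).\tag{16}$$
The cases $j=1$ and $j=k-1$ give $|q^{-1}-1|\le d_0/\ln(k-1)$. For all large $k$, (16) then fails at a fraction $j/k$ close to a point where $d<0$. The alternative $M\le m_p$ fails in the same way. Result 1 now gives (iii).

For integrate-and-fire oscillators, (i) gives $T_{\mathcal K}(N)=O(N^2)$. The chains used for (ii) attain this order, since position along the chain, taken as a test function, shows that $P$ has spectral gap $O(N^{-2})$. This diffusive law is not robust. An arbitrarily small quadratic term in $f$ over $J$ leads to case (ii). An arbitrarily small cubic term, with its inflection point inside the middle third of $J$, leads to case (iii).

In case (iii), even the asymptotic decay time studied in [4] can be exponential. More precisely, *there are arbitrarily large networks of bounded degree with a nonconstant mode $F(\delta)=z\delta$, where $1-e^{-cN}\le z<1$.*

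To obtain them, take layers $l=0,\dots,2L$ of bounded sizes $N_l$, and connect consecutive layers completely. Consider profiles that are constant on layers and nonincreasing in $l$. On these, $F$ acts as a tridiagonal stochastic matrix $A$ with
$$A_{l,l-1}=(1-a)g(s_l),\qquad A_{l,l+1}=(1-a)\big(1-g(s_l)\big),\qquad s_l=\frac{N_{l-1}}{N_{l-1}+N_{l+1}},$$
where $N_{-1}=N_{2L+1}=0$. The sum of the terms $\operatorname{logit}s_l$ telescopes. Up to bounded factors, the reversible weights of $A$ are therefore $\exp[-\sum_{0<i<l}d(s_i)]$.

Choose a rational $s$ with $d(s)>0$, and an integer $m$ with $(m-1)d(s)>d_0$. On the first half, take
$$N_{2i}=N_{2i+1}=N_*\Big(\frac{1-s}{s}\Big)^{i\bmod m},$$
where $N_*$ clears the denominators. Then $s_l=s$ at all but two of every $2m$ layers, so the weights decrease exponentially toward the middle. On the second half use a point with $d<0$ in the same way, so that the weights increase exponentially again.

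Taking the indicator of the first half as a test function shows that the second largest eigenvalue $z$ of $A$ is at least $1-e^{-cN}$. On the differences $\delta_l-\delta_{l+1}$, the matrix $A+I$ acts with nonnegative entries. By the Perron–Frobenius theorem, $z$ has a nonincreasing eigenvector. This vector is the required mode of $F$.

Earlier results on the speed of synchronization in this model came from the spectrum of a single integrate-and-fire matrix. We have shown that the dependence on arrival order, which never threatens stability, can change the worst-case time on reciprocal networks of bounded degree from quadratic to either linear or exponential. Condition (5) locates the boundary of the exponential regime exactly, for every potential function and every degree set. The slow networks are specially constructed, and we make no claim about typical random networks. Nor do we claim that the polynomial exponent in Result 1 is optimal; for $p=2$, Result 3 improves it.

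The ratchets show that rank-dependent responses can create a preferred direction of influence in a network whose connections have none. Stable synchrony then coexists with exponentially long-lived patterns of firing times that lie arbitrarily close to it. It remains open which polynomial exponents occur on the fast side of the boundary, and how often ratchets arise by chance in spatially extended networks.
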